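# How Much Stabilization Does Sandwich Inference Need? An Information Threshold for Dynamically Preconditioned SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider stochastic gradient descent with step size $t^{-\alpha}$, $\alpha\in(1/2,1)$, and a predictable, uniformly elliptic preconditioner with increments of order $t^{-\beta}$. An and Huo proved that the Polyak–Ruppert average has the sandwich limit $\mathcal N(0,H^{-1}SH^{-1})$ when $\beta>(\alpha+1)/2$. We determine what is possible below that rate.

Valid inference needs no stabilization. We attach a predictable sign to each iterate, at cost $O(d)$ per step and without changing the optimizer. For every such preconditioner, the signed average has the sandwich limit once $n$ is replaced by an observable effective sample size of order $n$.

Efficiency has the exact threshold $\beta>\alpha$. Above it, the effective sample size is asymptotic to $n$. At $\beta=\alpha$, a diagonal preconditioner can destroy information: no regular estimator based on the iterates and gradients attains the sandwich covariance, and the loss can be a factor of order $d$. For Gaussian quadratic problems we give a necessary and sufficient condition for attainability under an arbitrary preconditioning rule.

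Finally, for $\alpha<\beta\le(\alpha+1)/2$, an explicit gradient-driven preconditioner converging to the identity breaks the Polyak–Ruppert CLT on every problem in our class. This settles the coupled lower bound problem of An and Huo.

*MSC subject classifications:* Primary 62L20, 62F12; secondary 60F05.

*Keywords:* Polyak–Ruppert averaging, dynamic preconditioning, online inference, vector balancing, asymptotic efficiency.

## 1. Introduction

Online confidence intervals for stochastic gradient descent (SGD) rest on a central limit theorem (CLT). Let $F(x)=\mathbb E f(x,\zeta)$ have minimizer $x^*\in\mathbb R^d$, and put
$$H=\nabla^2F(x^*),\qquad S=\operatorname{Cov}(\nabla f(x^*,\zeta)),\qquad V=H^{-1}SH^{-1}.$$
For plain SGD, the average $\bar x_n$ of the first $n$ iterates satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow\mathcal N(0,V)$ [17, 18]. Adaptive methods use instead the recursion
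$$x_{t+1}=x_t-\eta_tP_tg_t,\qquad g_t=\nabla f(x_t,\zeta_t),\qquad \eta_t=t^{-\alpha},\tag{1}$$
where the matrix $P_t$ is computed from the past.

An and Huo [2] showed that the CLT survives if $P_t$ moves by $O(t^{-\beta})$ per step with $\beta>(\alpha+1)/2$. They also showed that their remainder bound is saturated by a prescribed pair of sequences. That pair is not generated by (1), and they left open whether the threshold is real for an algorithm.

Their motivation was inference, which raises a wider question. If the average fails, the fault may lie with uniform averaging, or the run may no longer contain the required information.

> *How fast must the preconditioner stabilize for some procedure, applied to the same run, to deliver valid and efficient sandwich inference?*

**Contribution I: a sandwich CLT without stabilization.** We construct predictable signs $w_t\in\{-1,1\}$ from the iterates and gradients, and set
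$$N_n=\sum_{t\le n}w_t,\qquad \hat x_n=\frac1{N_n}\sum_{t\le n}w_tx_t,\qquad n_{\rm eff}=\frac{N_n^2}{n}.\tag{2}$$
For every predictable, uniformly elliptic sequence $P_t$,
$$\sqrt{n_{\rm eff}}\,(\hat x_n-x^*)\Rightarrow\mathcal N(0,V),\qquad \liminf_n n_{\rm eff}/n\ge c>0\quad\text{a.s.}$$
The preconditioner may change by order one at every step and may be chosen adversarially. The result gives Hessian-free confidence regions with asymptotically exact coverage and diameter $O_P(n^{-1/2})$.

**Contribution II: efficiency in the absence of resonance.** The loss $1-N_n/n$ is controlled by the fluctuation of $P_t$ on one time scale, the relaxation time $t^\alpha$ of the iterates. The loss vanishes when $\beta>\alpha$, when $P_t$ converges, and when $P_t$ is asymptotically stationary.

**Contribution III: a coupled lower bound for uniform averaging.** For each $\beta\in(\alpha,(\alpha+1)/2]$ we give one diagonal rule, using only past gradients, that biases $\bar x_n$ by order $n^{\alpha/2-\beta}$ on every problem satisfying our assumptions. The threshold of [2] is therefore exact for the Polyak–Ruppert average.

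**Contribution IV: the information threshold.** For Gaussian quadratic problems and any preconditioning rule, a regular estimator with limit $\mathcal N(0,V)$ exists if and only if $\bar x_n-x^*=o_P(n^{-\alpha/2})$. This holds for every rule with $\beta>\alpha$. It fails for a rule with $\beta=\alpha$, under which estimation of any unit linear contrast has minimax error at least $c\sqrt{d/n}$ for infinitely many $n$.

**Roadmap of the core results.** The four contributions are Theorem 3.3, Theorem 3.5, Theorem 4.2, and Theorems 4.3–4.4. Table 1 collects them.

*Table 1. Worst-case behavior over preconditioners with a given stabilization rate.*

| Rate | Sandwich CLT for $\bar x_n$ | Sandwich attainable by some estimator | Asymptotically exact root-$n$ inference from $\hat x_n$ |
|---|---|---|---|
| $\beta>(\alpha+1)/2$ | yes [2] | yes [2] | yes |
| $\alpha<\beta\le(\alpha+1)/2$ | no | yes | yes |
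| $\beta\le\alpha$, or no rate | no | no | yes |

### 1.1. Related Work

*Preconditioned and averaged SGD.* Leluc and Portier [16] and Boyer and Godichon-Baggioni [5] prove CLTs with convergent conditioning matrices. An and Huo replace convergence by the rate condition above [2], and extend the result to momentum under the same condition [3]. They observe in [3] that the dynamic remainder equals $H^{-1}$ times the average gradient. Our construction starts from the weighted form of that identity. For deterministic scalar gains, $\beta>\alpha$ corresponds to the step-size regularity condition of Polyak and Juditsky [17]. Dereich and Jentzen [8] prove a CLT for averaged Adam around a zero of the Adam vector field, which need not be $x^*$.

*Adaptively collected data.* Least squares is asymptotically normal under the design stability condition of Lai and Wei [15]. The use of predictable weights to recover normality without that condition is developed in [9, 10, 13, 21], and we borrow this principle. Here the regression is nonlinear, the design collapses to a point, and the target is the root. We obtain the root-$n$ rate without estimating the slope.

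*Online balancing.* Choosing signs to keep a vector sum small is a classical discrepancy problem [1, 19]. In that problem the vector is seen before its sign is chosen. Our sign must be chosen before $g_t$ is seen, and the signs must have a sum of order $n$. One step of our argument is the regret identity of online subgradient descent [23].

*Information in a trajectory.* Estimating a root by regression along a stochastic approximation path goes back at least to Lai and Robbins [14]. Belomestny, Naumov and Samsonov [4] give lower bounds for estimating the limiting variance from one unpreconditioned run. We use the same kind of observation model, and show that a preconditioner can transfer the difficulty of learning $H$ to the estimation of $x^*$.

Section 2 states the assumptions. Section 3 analyzes the signed average, and Section 4 establishes the two thresholds. Section 5 discusses limitations. All proofs are in the supplement.

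## 2. Setup and Assumptions

The observations $\zeta_t$ are i.i.d., $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$, and $x_1$ is deterministic. We fix $\alpha\in(1/2,1)$. A constant factor in the step size can be absorbed into $P_t$. Write
$$\Delta_t=x_t-x^*,\qquad z_t=\eta_t^{-1/2}\Delta_t,\qquad \xi_t=g_t-\nabla F(x_t),\qquad u_t=\nabla F(x_t)-H\Delta_t .$$
Unmarked norms are Euclidean or operator norms. A bar denotes an average over $t\le n$.

### 2.1. Assumptions

**Assumption 1 (Objective).** $F$ is strongly convex, $\nabla F$ is Lipschitz, and $\|\nabla F(x)-H(x-x^*)\|\le C\|x-x^*\|^2$.

**Assumption 2 (Noise).** We have $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=\Sigma(x_t)$, where $\Sigma$ is continuous at $x^*$ and $\Sigma(x^*)=S\succ0$. For some $q\ge4$,
$$\mathbb E[\|\xi_t\|^q\mid\mathcal F_{t-1}]\le C(1+\|\Delta_t\|^q).$$

The growth term allows linear regression with random covariates.

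**Assumption 3 (Preconditioner).** $P_t$ is symmetric and $\mathcal F_{t-1}$-measurable, and $p_-I\preceq P_t\preceq p_+I$ for deterministic $0<p_-\le p_+<\infty$.

These three assumptions are in force throughout.

### 2.2. Stabilization Rate and Iterate Bound

We say that $P_t$ has *stabilization rate* $\beta$ if $\|P_{t+1}-P_t\|\le Ct^{-\beta}$ a.s. for a deterministic $C$. Under Assumption 3 this is equivalent to the definition in [2], which uses $(P_tH)^{-1}$. No rate is assumed unless stated.

**Lemma 2.1 (Iterate Moments).** The quantity $\sup_t\mathbb E(\|z_t\|^q+\|\xi_t\|^q)$ has a finite bound depending only on $\alpha$, $d$, $\|\Delta_1\|$ and the constants in the assumptions. Moreover, $\Delta_t\to0$ and $\sqrt{\eta_t}\,\xi_t\to0$ a.s.

## 3. Sign-Balanced Averaging

For any weights $w_t$,
$$H\sum_{t\le n}w_t\Delta_t=\sum_{t\le n}w_tg_t-\sum_{t\le n}w_t\xi_t-\sum_{t\le n}w_tu_t.\tag{3}$$
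Predictable signs leave the conditional covariance of the noise sum unchanged. The first sum on the right is observable. We choose the signs to keep it of order $o(\sqrt n)$.

### 3.1. Construction

Fix $\gamma$ with
$$\frac{2+\alpha q}{2+q}<\gamma<\frac{1+\alpha}2.\tag{4}$$
The choice $\gamma=(2+3\alpha)/5$ works for all $q\ge4$. Define blocks $I_k=\{t_k,\dots,t_{k+1}-1\}$ by $t_1=1$ and $t_{k+1}=t_k+\ell_k$, where
$$\ell_k=\lceil t_k^\gamma\rceil,\qquad h_k=\eta_{t_k},\qquad s_k=\ell_k\sqrt{h_k},\qquad r_k=t_k^{\gamma-\alpha/2}\log t_k .$$
At the start of block $k$, compute $G_k=\sum_{t<t_k}w_tg_t$.

* If $\|G_k\|\le r_k$, the block is *plain*: set $w_t=1$ on $I_k$.
* Otherwise the block is *correcting*. With $\theta_k=G_k/\|G_k\|$, set for $t\in I_k$
$$Y_t=\langle\theta_k,x_t-x_{t_k}\rangle+h_k^{3/2}\sum_{j=t_k}^{t-1}w_j,\qquad w_t=\begin{cases}-1,&Y_t>0,\\ 1,&Y_t\le0.\end{cases}\tag{5}$$

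The *sign-balanced average* is (2), with $\hat x_n=\bar x_n$ if $N_n\le0$. The signs are predictable and cost $O(d)$ time and memory per step. They use none of $H$, $S$, $P_t$ or $p_\pm$.

Rule (5) compares $\langle\theta_k,x_t\rangle$ with a running median. Positive and negative signs then nearly cancel, which removes the unknown offset $\langle\theta_k,x^*\rangle$. What remains is the spread of the iterates about that median, and the noise keeps this spread from collapsing.

### 3.2. Asymptotic Normality without Stabilization

**Lemma 3.1 (Block Estimates).** The following hold a.s. as $k\to\infty$.

1. $\|z_{t_k}\|^2=o(\ell_kh_k)$.
2. Let $m_t$ be martingale differences. If $m_t\mathbf 1\{\|\Delta_t\|\le1\}$ is bounded in $L^q$, then $\max_{j\in I_k}\|\sum_{t=t_k}^jm_t\|=o(s_k)$. If it is bounded in $L^2$, then $\sum_{I_k}m_t=o(\ell_k)$.
3. For a deterministic $C$, eventually $\sum_{I_k}(\|z_t\|^2+\|\xi_t\|^2)\le C\ell_k$.

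**Lemma 3.2 (Effect of a Correcting Block).** There is a deterministic $c>0$ such that a.s., on all sufficiently late correcting blocks,
$$\sum_{t\in I_k}w_t\langle\theta_k,\Delta_t\rangle\le-cs_k,\qquad \sum_{t\in I_k}w_t=o(\ell_k).$$

**Theorem 3.3 (Sandwich CLT for Every Preconditioner).** Under Assumptions 1–3, almost surely,
$$\sum_{t\le n}w_t\Delta_t=-H^{-1}\sum_{t\le n}w_t\xi_t+O\big(n^{\gamma-\alpha/2}\log n+n^{1-\alpha}\big),\tag{6}$$
and $\liminf_n N_n/n\ge c$ for a deterministic $c>0$. Consequently,
$$\sqrt{n_{\rm eff}}\,(\hat x_n-x^*)\Rightarrow\mathcal N(0,H^{-1}SH^{-1}).$$

The ratio $n_{\rm eff}/n$ is not required to converge. If Assumption 2 holds for every $q$, then $\gamma$ can be taken arbitrarily close to $\alpha$. After division by $\sqrt n$, the remainder exponents in (6) then approach those obtained in [2] for $\beta=1$.

To estimate $V$ we use a signed form of batch means [6, 22]. Split $\{1,\dots,n\}$ into $J=\lceil\log n\rceil$ consecutive batches $\mathcal B_j$ whose lengths differ by at most one. Put
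$$X_j=\sum_{t\in\mathcal B_j}w_t(x_t-\hat x_n),\qquad \hat V_n=\frac1n\sum_{j=1}^JX_jX_j^\top .$$

**Corollary 3.4 (Confidence Regions).** We have $\hat V_n\to V$ in probability. The region
$$\{x:\ n_{\rm eff}(\hat x_n-x)^\top\hat V_n^{-1}(\hat x_n-x)\le\chi^2_{d,1-a}\}$$
has coverage tending to $1-a$ and diameter $O_P(n^{-1/2})$.

### 3.3. Resonance and Efficiency

For the analysis only, smooth the preconditioner twice. Starting from $Q_1=\tilde Q_1=P_1$, let
$$Q_{t+1}=Q_t+\eta_t(P_t-Q_t),\qquad \tilde Q_{t+1}=\tilde Q_t+\eta_t(Q_t-\tilde Q_t),$$
$$B_t=Q_t-\tilde Q_t,\qquad \Omega_n=\frac1n\sum_{t\le n}\|B_t\|^2 .$$
The map $P\mapsto B$ suppresses variation much faster or much slower than the time scale $1/\eta_t$. We call $P_t$ *nonresonant* if $\Omega_n\to0$ in probability.

**Theorem 3.5 (Efficiency Loss Is Bounded by Resonance).** For a deterministic $C$, almost surely,
$$1-N_n/n\le C\Omega_n^{1/2}+o(1),\qquad n^{\alpha/2}\|\bar x_n-x^*\|\le C\Omega_n^{1/2}+o(1).$$
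In particular, $\sqrt n(\hat x_n-x^*)\Rightarrow\mathcal N(0,V)$ for every nonresonant preconditioner.

**Proposition 3.6 (Nonresonant Preconditioners).** Each of the following implies nonresonance.

1. $\|P_{t+1}-P_t\|=o(\eta_t)$ a.s. This includes every rate $\beta>\alpha$.
2. $P_t-P_t^\circ\to0$ in probability for a bounded stationary sequence $P_t^\circ$.

Case 2 includes convergence to a possibly random limit, at any speed. If $\nabla f(\cdot,\zeta)$ is a.s. continuous at $x^*$, it also includes lagged RMSProp with any constant gain $\rho\in(0,1]$ and a capped accumulator input:
$$\nu_t=(1-\rho)\nu_{t-1}+\rho\min(g_t^2,G^2),\qquad P_t=\operatorname{Diag}(\nu_{t-1}+\epsilon)^{-1/2}.\tag{7}$$
Here $G,\epsilon>0$, $\nu_0=0$, and the operations are coordinatewise.

## 4. The Two Stabilization Thresholds

### 4.1. A Feedback Preconditioner

Both lower bounds use one rule. Given deterministic amplitudes $|a_t|\le1/2$, start from $v_1=p_1=0\in\mathbb R^d$ and set
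$$v_{t+1}=(1-\eta_t)v_t+\sqrt{\eta_t}\,g_t,\qquad p_{t+1}=(1-\eta_t)p_t+\eta_ta_t\sin v_t,\qquad P_t=I+\operatorname{Diag}(p_t).\tag{8}$$
The sine acts coordinatewise. The rule reads only past gradients, and $\frac12I\preceq P_t\preceq\frac32I$.

Let $\Lambda\succ0$ solve $H\Lambda+\Lambda H=S$, and put $\Gamma=-(I+H)^{-1}H\Lambda$.

**Lemma 4.1 (Feedback Correlation).** There are a diagonal matrix $D\succ0$ and a constant $C$, independent of the amplitudes, with the following property. If $\|P_t-I\|\le\delta_t\le1/2$ for deterministic $\delta_t$, then
$$\limsup_t\big\|\mathbb E[z_t(\sin v_t)^\top]-\Gamma D\big\|\le C\limsup_t\delta_t .$$
If the noise does not depend on $x_t$ and $\sup_t|a_t|\le\delta$, the norm on the left is at most $C\delta+o(1)$, uniformly over such amplitudes.

### 4.2. The Threshold for Uniform Averaging

**Theorem 4.2 (Coupled Lower Bound).** Let $\alpha<\beta\le(\alpha+1)/2$, and use (8) with $a_t=\frac12t^{\alpha-\beta}$. Then $P_t\to I$, and $P_t$ has stabilization rate $\beta$. On every problem satisfying Assumptions 1–2, the sequence $n^{\beta-\alpha/2}(\bar x_n-x^*)$ is bounded in $L^2$ and its mean converges to a nonzero vector.

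Hence $\sqrt n(\bar x_n-x^*)$ is not tight if $\beta<(\alpha+1)/2$. If $\beta=(\alpha+1)/2$, each of its subsequential limit laws has nonzero mean.

By Theorem 3.5, the sign-balanced average of these same iterates is efficient.

### 4.3. The Threshold for All Estimators

Consider the *Gaussian quadratic model*
$$g_t=H(x_t-x^*)+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,S),$$
with $S$ known and $(x^*,H)$ unknown. A *rule* is a known sequence of measurable maps from past gradients to symmetric matrices between $p_-I$ and $p_+I$. An *estimator* $T_n$ is any measurable function of $(x_t,P_t,g_t)_{t\le n}$.

For $\tau\in\mathbb R^d$ and symmetric $K$, let $\mathbb P_{n,\tau,K}$ be the law of these data when the minimizer and Hessian are
$$x^*+n^{-1/2}\tau,\qquad H_n=H+n^{-(1-\alpha)/2}K .$$
These are the scales at which a run can resolve the two parameters.

**Definition (Attainability).** The sandwich is *attainable* at $(x^*,H)$ if some estimator satisfies $\sqrt n(T_n-x^*)-\tau\Rightarrow\mathcal N(0,V)$ under $\mathbb P_{n,\tau,K}$, for every fixed $\tau$ and $K$.

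This is the usual regularity requirement, which excludes estimators tailored to one parameter value.

**Theorem 4.3 (Characterization of Attainability).** For any rule, the sandwich is attainable at $(x^*,H)$ if and only if
$$n^{\alpha/2}(\bar x_n-x^*)\to0\quad\text{in probability under }(x^*,H).\tag{9}$$

Thus an efficient estimator exists exactly when averaging improves, however slightly, on the rate $n^{-\alpha/2}$ of a single iterate.

**Theorem 4.4 (Loss of Information at $\beta=\alpha$).** There are amplitudes $a_t$ and a constant $c>0$, depending only on $\alpha$, such that (8) has stabilization rate $\alpha$ and the following hold in every dimension $d$, with $S=I$ and $x_1=0$.

1. The sandwich is not attainable at $(0,I)$.
2. For all sufficiently large $n$ of the form $2^{2^j}$, every unit vector $e$ and every estimator $T_n$,
$$\sup_{\substack{\|x^*\|\le2c\sqrt{d/n}\\ \|H-I\|\le n^{-(1-\alpha)/2}}}\mathbb P_{x^*,H}\Big(|\langle e,T_n-x^*\rangle|\ge c\sqrt{d/n}\Big)\ge\frac38 .$$

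The sandwich standard error for this contrast is $n^{-1/2}$. Part 2 therefore shows a loss of order $d$ in squared error, with no regularity condition on the estimator.

The rule holds the mean of the iterates a distance of order $\sqrt d\,n^{-\alpha/2}$ from the minimizer, while their spread in any direction stays of order $n^{-\alpha/2}$. Locating $x^*$ then requires a long extrapolation with a poorly known Hessian.

**Corollary 4.5 (Information Threshold).** In any dimension, the sandwich is attainable in every Gaussian quadratic model for every rule with stabilization rate $\beta$ if and only if $\beta>\alpha$.

*Proof.* For $\beta>\alpha$, combine Proposition 3.6 with Theorems 3.5 and 4.3. The rule of Theorem 4.4 has every rate $\beta\le\alpha$. ∎

## 5. Discussion

Over the class of all predictable elliptic preconditioners, uniform averaging needs $\beta>(\alpha+1)/2$ and efficient estimation needs $\beta>\alpha$. Asymptotically exact root-$n$ inference needs no rate at all.

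**Limitations and open problems.**

1. **Observation model.** The impossibility results concern iterates and gradients. They do not apply to procedures that evaluate sample Hessians or revisit the raw data.
2. **Worst-case rules.** Rule (8) is designed as a counterexample. Particular preconditioners can behave much better than their rate suggests, as (7) shows.
3. **Predictability.** We do not cover momentum, or a preconditioner that uses the current gradient. With Adam, the limit point itself can move [8].
4. **Constants and finite samples.** The worst-case loss is bounded in $n$ and at least of order $d$, but we have not found its exact dependence on $d$. The block parameters were chosen for the proof, and we make no finite-sample coverage claim.

---

# Supplement

## A. Deferred Proofs

Constants $c,C>0$ are deterministic and may change between lines. Symbols introduced in a proof are local to it. We use three standard facts.

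*Burkholder's inequality* [12]. For martingale differences and $r\ge2$,
$$\Big\|\max_j\Big\|\sum_{t\le j}m_t\Big\|\Big\|_{L^r}\le C\Big(\sum_t\|m_t\|_{L^r}^2\Big)^{1/2}.$$

*The martingale CLT* [12]. Suppose the conditional covariances of a martingale difference array sum, in probability, to a deterministic limit, and the sum of its fourth moments tends to zero. Then its row sums converge to the centered normal law with that covariance.

*Chung's lemma* [7], in matrix form. Let $\pi_{s,t}=\exp(-c\sum_{s<j<t}\eta_j)$. For $r\ge0$,
$$\sum_{s<t}\pi_{s,t}\eta_ss^{-r}\le Ct^{-r}.\tag{10}$$
If the eigenvalues of $A$ have positive real parts, then $\|\prod_{s<j<t}(I-\eta_jA)\|\le C\pi_{s,t}$ for some $c$. In that case, $y_{t+1}=(I-\eta_tA)y_t+\eta_tt^{-r}(b+o(1))$ implies $t^ry_t\to A^{-1}b$.

### A.1. Proof of Lemma 2.1

The gap $U_t=F(x_t)-F(x^*)$ is comparable to both $\|\Delta_t\|^2$ and $\|\nabla F(x_t)\|^2$. Smoothness and ellipticity give, for $t$ at least some deterministic $t_0$,
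$$U_{t+1}\le(1-c\eta_t)U_t-\eta_t\langle P_t\nabla F(x_t),\xi_t\rangle+C\eta_t^2\|\xi_t\|^2.\tag{11}$$
Each $\|\Delta_t\|_{L^q}$ is finite by induction. Fix $n$ and let $b=\max_{t_0\le t\le n}\eta_t^{-1}\|U_t\|_{L^{q/2}}$. For $t$ in this range, Assumption 2 and Hölder's inequality give
$$\|\xi_t\|_{L^q}^2\le C(1+\eta_{t_0}b),\qquad \|\langle P_t\nabla F(x_t),\xi_t\rangle\|_{L^{q/2}}^2\le C\eta_tb(1+\eta_{t_0}b).$$
Unroll (11) from $t_0$, and apply Burkholder's inequality and (10). This yields
$$b\le C'+C\sqrt{b(1+\eta_{t_0}b)}+C\eta_{t_0}b,$$
where only $C'$ depends on $t_0$. Choosing $t_0$ with $C\sqrt{\eta_{t_0}}+C\eta_{t_0}\le1/2$ bounds $b$ independently of $n$.

Finally, $\sum_t\mathbb E(\|\Delta_t\|^4+\eta_t^2\|\xi_t\|^4)\le C\sum_t\eta_t^2<\infty$, which gives the almost sure limits. ∎

### A.2. Proof of Lemma 3.1

Put $L_k=\ell_kh_k=s_k^2/\ell_k$. By (4), $L_k\to\infty$, $\eta_t/h_k\to1$ uniformly on $I_k$, and
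$$\sum_kL_k^{-q/2}\le C\sum_tt^{-\gamma-(\gamma-\alpha)q/2}<\infty,\qquad \sum_k\ell_k^{-1}\le C\sum_tt^{-2\gamma}<\infty .$$

Since $\mathbb P(\|z_{t_k}\|^2>\varepsilon L_k)\le C_\varepsilon L_k^{-q/2}$, part 1 follows from Borel–Cantelli.

In part 2 the indicator is predictable and eventually equals one, so we may insert it. By Burkholder's and Markov's inequalities, the probabilities of exceeding $\varepsilon s_k$ and $\varepsilon\ell_k$ are at most $C_\varepsilon L_k^{-q/2}$ and $C_\varepsilon\ell_k^{-1}$, respectively. Borel–Cantelli applies again.

For part 3, part 2 and $\Sigma(x_t)\to S$ give $\sum_{I_k}\|\xi_t\|^2=(\operatorname{Tr}S+o(1))\ell_k$. Summing (11) over $I_k$ gives
$$ch_k^2\sum_{I_k}\|z_t\|^2\le U_{t_k}-h_k^{3/2}\sum_{I_k}m_t+Ch_k^2\sum_{I_k}\|\xi_t\|^2,\qquad m_t=\frac{\eta_t}{h_k^{3/2}}\langle P_t\nabla F(x_t),\xi_t\rangle .$$
Here $|m_t|\le C\|z_t\|\|\xi_t\|$, so conditioning on $\mathcal F_{t-1}$ verifies the $L^q$ hypothesis of part 2. Parts 1 and 2 make the first two terms on the right $o(h_k^2\ell_k)$. ∎

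We record consequences used below. Almost surely, eventually,
$$\sum_{I_k}\|\Delta_t\|\le Cs_k,\qquad \sum_{I_k}\|u_t\|=o(s_k),\qquad \sum_{t\le n}\|z_t\|^2\le Cn,\qquad \sum_{t\le n}\|\Delta_t\|^2\le Cn^{1-\alpha}.\tag{12}$$

### A.3. Proof of Lemma 3.2

We drop the index $k$ from $h,\ell,s,\theta,I$. The block type and $\theta$ are $\mathcal F_{t_k-1}$-measurable. The martingale differences below are set to zero on plain blocks, so Lemma 3.1 applies to them.

*Step 1: the iterates spread around the running median.* Let $y_t=Y_t/\sqrt h$, using formula (5) also at $t=t_{k+1}$. Then $y_{t+1}-y_t=hb_t+\sqrt h\,e_t$, where
$$b_t=w_t-\frac{\eta_t}{h^{3/2}}\langle\theta,P_t\nabla F(x_t)\rangle,\qquad e_t=-\frac{\eta_t}h\langle\theta,P_t\xi_t\rangle .$$
By Lemma 3.1, $\sum_I(b_t^2+e_t^2)\le C\ell$. By Lemma 2.1, $\max_I\sqrt h|e_t|\to0$. Since $S\succ0$, the conditional variance $\sigma_t^2$ of $e_t$ eventually lies between deterministic constants $0<\sigma_-^2\le\sigma_+^2$.

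Taylor's formula gives
$$\cos y_{t+1}-\cos y_t=-(hb_t+\sqrt h\,e_t)\sin y_t-\tfrac h2e_t^2\cos y_t+O\big(h^2b_t^2+h^{3/2}|b_te_t|+h^{3/2}|e_t|^3\big).$$
Sum over $I$ and divide by $h\ell$, which tends to infinity. The left side and the error terms become $o(1)$. Lemma 3.1(2) gives
$$\sum_Ie_t\sin y_t=o(s),\qquad \sum_I(e_t^2-\sigma_t^2)\cos y_t=o(\ell).$$
Therefore
$$\frac1{2\ell}\sum_I\sigma_t^2\cos y_t\le\frac1\ell\sum_I|b_t\sin y_t|+o(1).$$
Let $A=\ell^{-1}\sum_I|y_t|$. Using $\cos y\ge1-|y|$, $\sin^2y\le|y|$ and Cauchy–Schwarz, we get
$$\sigma_-^2-\sigma_+^2A\le C\sqrt A+o(1).$$
So $A$ is eventually at least a positive deterministic constant. That is, $\sum_I|Y_t|\ge cs$.

*Step 2: the unknown offset cancels.* Put $\delta=h^{3/2}$, $W_t=\sum_{j=t_k}^{t-1}w_j$ and $W=W_{t_{k+1}}$. We have $w_tY_t=-|Y_t|$ and $\sum_Iw_tW_t=(W^2-\ell)/2$. Hence
$$\begin{aligned}\sum_Iw_t\langle\theta,\Delta_t\rangle&=-\sum_I|Y_t|-\frac\delta2(W^2-\ell)+W\langle\theta,\Delta_{t_k}\rangle\\&\le-\sum_I|Y_t|-\frac\delta4W^2+\frac{\delta\ell}2+\frac{\|\Delta_{t_k}\|^2}\delta .\end{aligned}$$
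Now $\delta\ell=hs=o(s)$, and $\|\Delta_{t_k}\|^2/\delta=h^{-1/2}\|z_{t_k}\|^2=o(s)$ by Lemma 3.1(1). Step 1 gives the first assertion.

By (12), the left side is at least $-Cs$. Thus $W^2\le Cs/\delta=C\ell^2/(h\ell)=o(\ell^2)$, which is the second assertion. ∎

### A.4. Proof of Theorem 3.3

*Step 1: the signed gradient sum stays small.* By Lemma 3.1 and (12),
$$D_k:=G_{k+1}-G_k=H\sum_{I_k}w_t\Delta_t+o(s_k).$$
Also, every partial sum of $w_tg_t$ within $I_k$ eventually has norm at most $Cs_k$.

Let $\Phi_k=(G_k^\top H^{-1}G_k)^{1/2}$, which is comparable to $\|G_k\|$. On a late correcting block, concavity of the square root gives
$$\Phi_{k+1}-\Phi_k\le\frac{\langle G_k,H^{-1}D_k\rangle}{\Phi_k}+\frac{Cs_k^2}{\Phi_k}\le-cs_k.\tag{13}$$
The last inequality uses Lemma 3.2 and $\|G_k\|/s_k>r_k/s_k\to\infty$. On a late plain block,
$$\Phi_{k+1}-\Phi_k\le C\Big\|\sum_{I_k}\Delta_t\Big\|+o(s_k)\le Cs_k.\tag{14}$$
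A plain block starts with $\Phi_k\le Cr_k$. So eventually $\Phi_{k+1}\le\max(\Phi_k,Cr_k)$ on every block. As $r_k$ increases, $\Phi_k=O(r_k)$, and
$$\sum_{t\le n}w_tg_t=O(n^{\gamma-\alpha/2}\log n).$$
Together with (3) and (12), this proves (6).

*Step 2: plain blocks take a positive fraction of the time.* Let $n\in I_m$, and let $R_n$ be the total length of the correcting blocks before $I_m$. By Lemma 3.2,
$$N_n=n-R_n+o(n).\tag{15}$$
Since $h_k^{-1/2}$ increases, summation by parts gives
$$\sum_{k<m}h_k^{-1/2}(\Phi_k-\Phi_{k+1})\le h_m^{-1/2}\max_{k\le m}\Phi_k=O(n^\gamma\log n)=o(n).$$
Multiply (13) and (14) by $h_k^{-1/2}$ and add over $k<m$. We obtain
$$R_n\le C\sum_{\text{plain }k<m}h_k^{-1/2}\Big\|\sum_{I_k}\Delta_t\Big\|+o(n).\tag{16}$$
By (12), the right side is at most $C_1(n-R_n)+o(n)$ for a deterministic $C_1$. So $\liminf N_n/n\ge1/(1+C_1)$.

*Step 3: the limit law.* Since $w_t^2=1$, the array $n^{-1/2}w_t\xi_t$ has total conditional covariance $n^{-1}\sum_{t\le n}\Sigma(x_t)\to S$. Its fourth moments sum to $O(1/n)$. The remainder in (6) is $o(\sqrt n)$ by (4). The martingale CLT now gives the result, because eventually
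$$\sqrt{n_{\rm eff}}(\hat x_n-x^*)=n^{-1/2}\sum_{t\le n}w_t\Delta_t.\qquad∎$$

### A.5. Proof of Corollary 3.4

Let $M_j=\sum_{\mathcal B_j}w_t\xi_t$. By (6), there is $\varepsilon>0$ with
$$\max_j\|X_j+H^{-1}M_j\|\le O(n^{1/2-\varepsilon})+\frac{2n}J\|\hat x_n-x^*\|=O_P(\sqrt n/J).$$
Thus $\sum_j\|X_j+H^{-1}M_j\|^2=o_P(n)$.

The matrices $M_jM_j^\top-\sum_{\mathcal B_j}\Sigma(x_t)$ are martingale differences in $j$. Their $L^2$ norms are $O(n/J)$ by Burkholder's inequality, so their sum is $O_P(n/\sqrt J)$. It follows that $n^{-1}\sum_jM_jM_j^\top\to S$ in probability. Cauchy–Schwarz gives $\hat V_n\to V$. The claims about the region follow from Theorem 3.3 and Slutsky's lemma. ∎

### A.6. Proof of Theorem 3.5

We apply the summation by parts of [2] to a corrected error, $y_t=(I+B_tH)\Delta_t$. From $B_{t+1}-B_t=\eta_t(P_t-\tilde Q_t-2B_t)$ and (1),
$$\frac{y_t-y_{t+1}}{\eta_t}=\tilde Q_tH\Delta_t+(2B_t+B_{t+1}HP_t)H\Delta_t+(I+B_{t+1}H)P_t(u_t+\xi_t).\tag{17}$$
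The matrices $Q_t$ and $\tilde Q_t$ lie between $p_-I$ and $p_+I$, and $B_{t+1}=B_t+O(\eta_t)$. Since $\tilde Q_{t+1}-\tilde Q_t=\eta_tB_t$, the matrices $A_t=\eta_t^{-1}\tilde Q_t^{-1}$ satisfy
$$\|A_t-A_{t-1}\|\le C\|B_t\|+o(1).$$

Multiply (17) by $\tilde Q_t^{-1}$, sum over $I_k$, and sum the left side by parts. The boundary terms are at most $Ch_k^{-1/2}(\|z_{t_k}\|+\|z_{t_{k+1}}\|)=o(s_k)$. The coefficient of $\xi_t$ is bounded and predictable, because $B_{t+1}$ is $\mathcal F_{t-1}$-measurable. So the noise term is $o(s_k)$, as is the $u_t$ term. Hence
$$\Big\|\sum_{I_k}\Delta_t\Big\|\le C\sum_{I_k}\|B_t\|\|\Delta_t\|+o(s_k).\tag{18}$$

Insert (18) into (16), and use Cauchy–Schwarz with (12):
$$R_n\le C\sum_{t\le n}\|B_t\|\|z_t\|+o(n)\le Cn\Omega_n^{1/2}+o(n).$$
By (15), this proves the first bound.

For the second, sum (18) over the complete blocks up to $n$. The $s_k$ sum to $O(n^{1-\alpha/2})$, and the last incomplete block contributes $o(n^{1-\alpha/2})$. Cauchy–Schwarz and (12) give $\|\sum_{t\le n}\Delta_t\|\le(C\Omega_n^{1/2}+o(1))n^{1-\alpha/2}$.

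The CLT follows from Theorem 3.3, since $N_n\le n$. ∎

### A.7. Proof of Proposition 3.6

As $B_t$ is bounded, it suffices to show that $B_t\to0$ in probability.

In case 1, $E_t=P_t-Q_t$ satisfies $E_{t+1}=(1-\eta_t)E_t+o(\eta_t)$, so $E_t\to0$. Then $B_{t+1}=(1-\eta_t)B_t+\eta_tE_t$ gives $B_t\to0$.

In case 2, the mean ergodic theorem gives a random matrix $\Pi$ such that $m^{-1}\sum_{i=0}^{m-1}P^\circ_{t+i}\to\Pi$ in $L^1$, uniformly in $t$. For fixed $m$, the difference between $P_t^\circ$ and this average has the form $J_{t+1}-J_t$ with $J_t$ bounded. So for any $\varepsilon>0$ we can write
$$P_t=\Pi+J_{t+1}-J_t+E_t,\qquad \limsup_t\mathbb E\|E_t\|\le\varepsilon .$$
The matrices $X_t=Q_t-\Pi-\eta_tJ_t$ satisfy $X_{t+1}=(1-\eta_t)X_t+\eta_tE_t+o(\eta_t)$, with a deterministic bound on the last term. Hence $\limsup_t\mathbb E\|Q_t-\Pi\|\le\varepsilon$. Thus $Q_t\to\Pi$ in $L^1$. The same then holds for $\tilde Q_t$, and $B_t\to0$.

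A sequence constantly equal to a random limit is stationary, which covers convergent $P_t$. For (7), extend the data to a two-sided i.i.d. sequence. Let $\nu_t^\circ$ be the stationary solution driven by $\nabla f(x^*,\zeta_t)$. The two capped inputs differ by $o(1)$ in $L^1$, by dominated convergence and the independence of $\zeta_t$ and $x_t$. Therefore $\mathbb E\|\nu_t-\nu_t^\circ\|\to0$, and case 2 applies. ∎

### A.8. Proof of Lemma 4.1

Let $Z_t=(z_t,v_t)$. From (1) and (8),
$$Z_{t+1}=(I-\eta_tA)Z_t+\sqrt{\eta_t}\binom{-\xi_t}{\xi_t}+\eta_t\varepsilon_t+\sqrt{\eta_t}\,\varepsilon_t',\qquad A=\begin{pmatrix}H&0\\-H&I\end{pmatrix}.$$
Here $\varepsilon'_t=(-(P_t-I)\xi_t,0)$ is a martingale difference. The term $\varepsilon_t$ collects $(P_t-I)Hz_t$, bounded multiples of $u_t/\sqrt{\eta_t}$, and the rescaling error $O(t^{\alpha-1})z_{t+1}$. By Lemma 2.1,
$$\|\varepsilon_t\|_{L^2}+\|\varepsilon'_t\|_{L^2}\le C(\delta_t+t^{-\alpha/2}+t^{\alpha-1}),$$
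with $C$ independent of the amplitudes.

Let $Z_t^0$ solve the same recursion, with the same start and noise, but without $\varepsilon_t$ and $\varepsilon_t'$. Then
$$\|Z_t-Z_t^0\|_{L^2}\le C\sum_{s<t}\pi_{s,t}\eta_s\|\varepsilon_s\|_{L^2}+C\Big(\sum_{s<t}\pi_{s,t}^2\eta_s\|\varepsilon_s'\|_{L^2}^2\Big)^{1/2}.\tag{19}$$
By (10), the upper limit of the right side is at most $C\limsup\delta_t$.

Up to a vanishing initial term, $Z_t^0$ is a weighted sum of martingale differences. It is bounded in $L^2$, and the fourth moments of the summands total $O(\eta_t)$. Since $\Sigma(x_t)\to S$, Chung's lemma shows that the total conditional covariance converges to the solution $\mathsf C$ of
$$A\mathsf C+\mathsf CA^\top=\begin{pmatrix}S&-S\\-S&S\end{pmatrix}.$$
Hence $Z_t^0\Rightarrow(z,v)\sim\mathcal N(0,\mathsf C)$. The first block row of the equation gives $\mathsf C_{11}=\Lambda$ and $(I+H)\mathsf C_{12}=\Lambda H-S$, so $\mathsf C_{12}=\Gamma$.

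Gaussian integration by parts gives $\mathbb E[z(\sin v)^\top]=\Gamma D$, where $D_{ii}=\mathbb E\cos v_i=e^{-\operatorname{Var}(v_i)/2}$. By uniform integrability, $\mathbb E[z^0_t(\sin v^0_t)^\top]\to\Gamma D$. Since the sine is bounded and Lipschitz, (19) proves the first claim.

When the noise does not depend on $x_t$, the process $Z^0$ does not depend on the amplitudes. Also $\sup_t|a_t|\le\delta$ implies $\|P_t-I\|\le\delta$. So (19) gives the uniform claim. ∎

### A.9. Proof of Theorem 4.2

By (10), $\|p_t\|\le Ca_t$. Thus $P_t\to I$ and $\|P_{t+1}-P_t\|\le C\eta_ta_t\le Ct^{-\beta}$.

*The mean.* Let $C_t=\mathbb E[\Delta_tp_t^\top]$ and $\lambda_t=a_t\sqrt{\eta_t}=\frac12t^{\alpha/2-\beta}$. Because $p_{t+1}$ is $\mathcal F_{t-1}$-measurable,
$$\begin{aligned}C_{t+1}&=\mathbb E\big[(\Delta_t-\eta_tP_t\nabla F(x_t))p_{t+1}^\top\big]\\&=\big(I-\eta_t(I+H)\big)C_t+\eta_t\lambda_t\big(\mathbb E[z_t(\sin v_t)^\top]+O(a_t+\sqrt{\eta_t})\big).\end{aligned}$$
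Lemma 4.1 and Chung's lemma give $C_t/\lambda_t\to(I+H)^{-1}\Gamma D$.

Write $\operatorname{diag}$ for the vector of diagonal entries. Then
$$\mathbb E\Delta_{t+1}=(I-\eta_tH)\mathbb E\Delta_t-\eta_t\operatorname{diag}(HC_t)+O(\eta_t^2).$$
Since $\beta-\alpha/2\le1/2<\alpha$, we have $\eta_t=o(\lambda_t)$. Therefore
$$\lambda_t^{-1}\mathbb E\Delta_t\to H^{-1}D\operatorname{diag}\big(H^2(I+H)^{-2}\Lambda\big).$$
A product of two positive definite matrices has positive trace, so this vector is nonzero. Averaging over $t$ shows that $n^{\beta-\alpha/2}\mathbb E\bar\Delta_n$ has a nonzero limit.

*The second moment.* As in [2], sum
$$\sum_{t\le n}g_t=\sum_{t\le n}\eta_t^{-1}P_t^{-1}(\Delta_t-\Delta_{t+1})$$
by parts. Its $L^2$ norm is $O(n^{\alpha/2}+\sum_{t\le n}t^{\alpha/2-\beta})$. Identity (3) with $w_t=1$ then gives
$$\|\bar\Delta_n\|_{L^2}=O(n^{\alpha/2-\beta}+n^{-1/2}+n^{-\alpha})=O(n^{\alpha/2-\beta}).$$

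So $n^{\beta-\alpha/2}\bar\Delta_n$ is uniformly integrable, and all its subsequential limits have the same nonzero mean. If $\beta<(\alpha+1)/2$, tightness of $\sqrt n\bar\Delta_n$ would force those limits to be zero. This proves both final assertions. ∎

### A.10. Proof of Theorem 4.3

Keep $\Delta_t=x_t-x^*$ centered at the base point, and define
$$Z_n^K=n^{-1/2}\sum_{t\le n}(g_t-H_n\Delta_t).$$
Under $\mathbb P_{n,\tau,K}$ this is exactly $\mathcal N(-H_n\tau,S)$. Also,
$$Z_n^0-Z_n^K=Kn^{\alpha/2}\bar\Delta_n.\tag{20}$$

*Contiguity.* The conditional means of $g_t$ under $\mathbb P_{n,\tau,K}$ and $\mathbb P_{n,0,0}$ differ by $n^{-(1-\alpha)/2}K\Delta_t-n^{-1/2}H_n\tau$. By Lemma 2.1, the expected sum of squares of these differences is bounded under either law. By the chain rule, both Kullback–Leibler divergences are bounded. The two sequences of laws are therefore mutually contiguous.

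*Necessity.* We use the equality case of Hájek's theorem [11], which has a short direct proof here. Suppose $T_n$ attains the sandwich, and fix $K$. The likelihood ratio is exactly
$$\frac{d\mathbb P_{n,\tau,K}}{d\mathbb P_{n,0,K}}=\exp\Big(-\tau^\top H_nS^{-1}Z_n^K-\tfrac12\tau^\top H_nS^{-1}H_n\tau\Big).$$
Let $(T,X)$ be a subsequential limit of $(\sqrt n(T_n-x^*),-H^{-1}Z_n^K)$ under $\mathbb P_{n,0,K}$. Both marginals are $\mathcal N(0,V)$.

By Le Cam's third lemma [20, Theorem 6.6], the limit law under $\mathbb P_{n,\tau,K}$ is obtained by weighting with the limiting likelihood ratio. By attainability its mean is $\tau$, so
$$\mathbb E\big[T\exp(\tau^\top V^{-1}X-\tfrac12\tau^\top V^{-1}\tau)\big]=\tau\quad\text{for all }\tau .$$
Differentiating at zero gives $\mathbb E[TX^\top]=V$, and hence $\mathbb E\|T-X\|^2=0$. Thus
$$\sqrt n(T_n-x^*)=-H^{-1}Z_n^K+o_P(1)\tag{21}$$
under $\mathbb P_{n,0,K}$, and by contiguity under $\mathbb P_{n,0,0}$. Comparing $K=0$ with $K=I$ and using (20) proves (9).

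*Sufficiency.* Let $y_t=x_t-\bar x_n$ and $C_n=\sum_{t\le n}y_ty_t^\top$. Consider the least squares root
$$\hat H=\Big(\sum_{t\le n}g_ty_t^\top\Big)C_n^{-1},\qquad T_n=\bar x_n-\hat H^{-1}\bar g_n,$$
with $T_n=\bar x_n$ if an inverse does not exist. We work first under $\mathbb P_{n,0,0}$.

Let $e$ be a unit eigenvector for the least eigenvalue of $C_n$. Sum over $n/2\le t\le n$ the identity
$$\eta_t^2\langle e,P_tg_t\rangle^2=\langle e,y_{t+1}\rangle^2-\langle e,y_t\rangle^2+2\eta_t\langle e,y_t\rangle\langle e,P_tH\Delta_t+P_t\xi_t\rangle .$$
The following estimates are uniform in $e$, so its randomness does not matter.

* Since $\mathbb E[g_tg_t^\top\mid\mathcal F_{t-1}]\succeq S$, we have $\sum\eta_t^2P_tg_tg_t^\top P_t\succeq(c-o_P(1))n\eta_n^2I$.
* The telescoping terms total $O_P(\eta_n)$.
* Splitting $y_t=\Delta_t-\bar\Delta_n$ gives $\sum\eta_tP_t\xi_ty_t^\top=O_P(\sqrt n\,\eta_n^{3/2})$.

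The last two are $o_P(n\eta_n^2)$. Cauchy–Schwarz therefore gives
$$(c-o_P(1))n\eta_n^2\le C\eta_n\lambda_{\min}(C_n)^{1/2}\Big(\sum_{t\le n}\|\Delta_t\|^2\Big)^{1/2}.$$
By (12), $\|C_n^{-1}\|=O_P(n^{\alpha-1})$.

The same splitting gives $\sum_{t\le n}\xi_ty_t^\top=O_P(n^{(1-\alpha)/2})$. Since $\sum_{t\le n}y_t=0$,
$$\hat H-H=\Big(\sum_{t\le n}\xi_ty_t^\top\Big)C_n^{-1}=O_P(n^{-(1-\alpha)/2}).$$
Now $T_n-x^*=\hat H^{-1}[(\hat H-H)\bar\Delta_n-\bar\xi_n]$. Under (9), this gives (21) for $K=0$, and by (20) for every $K$. Contiguity transfers (21) to $\mathbb P_{n,\tau,K}$, under which $-H^{-1}Z_n^K\Rightarrow\mathcal N(\tau,V)$. ∎

### A.11. Proof of Theorem 4.4

At $(x^*,H)=(0,I)$ the coordinates of $(x_t,v_t,p_t)$ are independent copies of one scalar process. In Steps 1 and 2 the symbols refer to that process.

*Step 1: amplitudes that prescribe the mean.* Put
$$m_t=\mathbb Ex_t,\qquad c_t=\mathbb E[p_tx_t],\qquad k_t=\mathbb E[(1-\eta_tP_t)x_t\sin v_t].$$
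These depend only on $a_1,\dots,a_{t-1}$. Direct calculation gives
$$m_{t+1}=(1-\eta_t)m_t-\eta_tc_t,\qquad c_{t+1}=(1-\eta_t)^2c_t-\eta_t(1-\eta_t)\mathbb E[p_t^2x_t]+\eta_ta_tk_t .$$
By Lemma 2.1, $\mathbb Ex_t^2\le C_0\eta_t$ for all amplitudes.

In the scalar case $\Gamma=-1/4$ and $\operatorname{Var}(v)=1/4$, so $\Gamma D=-e^{-1/8}/4<-1/5$. By the uniform part of Lemma 4.1, we can fix $0<\delta\le\min(1/2,1/(10\sqrt{C_0}))$ and $t_0>2$ such that
$$|k_t|\ge\sqrt{\eta_t}/5\quad\text{whenever }t\ge t_0\text{ and }\max_{s<t}|a_s|\le\delta .$$

Let $\kappa=\delta/20$ and $n_j=2^{2^j}$. Define targets $b_t=\kappa n_j^{-\alpha/2}$ for $n_{j-1}<t\le n_j$, so that $b_t\le\kappa\sqrt{\eta_t}$. Set $a_t=0$ for $t<t_0$, and recursively
$$a_t=\frac{(1-\eta_t)\mathbb E[p_t^2x_t]-(2-\eta_t)b_t}{k_t},\qquad t\ge t_0 .$$
By induction, $|a_t|\le5(\delta^2\sqrt{C_0}+2\kappa)\le\delta$. These are fixed numbers, used unchanged on every problem. For any gradients, $\|P_{t+1}-P_t\|\le2\delta\eta_t$, so the rule has rate $\alpha$.

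*Step 2: failure of (9).* Let $n=n_j$ be large, so that $n_{j-1}=\sqrt n$. Put $b=\kappa n^{-\alpha/2}$. For $\sqrt n<t\le n$, the recursions become
$$c_{t+1}+b=(1-\eta_t)^2(c_t+b),\qquad m_{t+1}-b=(1-\eta_t)(m_t-b)-\eta_t(c_t+b).$$
Hence $|m_t-b|\le C\exp(-c'n^{(1-\alpha)/2})$ for $2\sqrt n\le t\le n$, with $c'>0$. For smaller $t$ we use $(m_t-b)^2\le C\eta_t$. Together these give
$$\sum_{t\le n}(m_t-b)^2=o(n^{1-\alpha}).\tag{22}$$
So $n^{\alpha/2}\mathbb E\bar x_n\to\kappa$ along $n_j$. The sequence $n^{\alpha/2}\bar x_n$ is bounded in $L^2$, so it cannot tend to zero in probability. Theorem 4.3 proves part 1.

*Step 3: an indistinguishable problem.* Return to dimension $d$. Put
$$x'=2c\sqrt{d/n}\,e,\qquad \phi=b\mathbf 1-x',$$
where $\mathbf 1$ is the vector of ones. For large $n$, $\|\phi\|\ge b\sqrt d/2$. The symmetric matrix
$$K=\frac{x'\phi^\top+\phi x'^\top}{\|\phi\|^2}-\frac{\langle x',\phi\rangle\,\phi\phi^\top}{\|\phi\|^4}$$
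satisfies $K\phi=x'$. Splitting $x'$ into its parts along and orthogonal to $\phi$ gives
$$\|K\|_F^2\le\frac{2\|x'\|^2}{\|\phi\|^2}\le\frac{32c^2}{\kappa^2}n^{\alpha-1}.$$

The problem with minimizer $x'$ and Hessian $I+K$ has mean gradient
$$(I+K)(x-x')=x+K(x-b\mathbf 1).$$
By the chain rule, the independence of the coordinates under $(0,I)$, and (22),
$$\begin{aligned}\mathrm{KL}(\mathbb P_{0,I}\,\|\,\mathbb P_{x',I+K})&=\frac12\sum_{t\le n}\mathbb E_{0,I}\|K(x_t-b\mathbf 1)\|^2\\&\le\frac{\|K\|_F^2}2\sum_{t\le n}\big(C_0\eta_t+d(m_t-b)^2\big)\le\frac{16c^2}{\kappa^2}\Big(\frac{C_0}{1-\alpha}+o(1)\Big).\end{aligned}$$
Choose $c$, depending only on $\alpha$, so that $32c^2\le\kappa^2$ and this bound is eventually at most $1/8$. Both problems then lie in the stated parameter set. By Pinsker's inequality, their laws are within $1/4$ in total variation.

The events
$$\{|\langle e,T_n\rangle|<c\sqrt{d/n}\}\qquad\text{and}\qquad\{|\langle e,T_n-x'\rangle|<c\sqrt{d/n}\}$$
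are disjoint. Their probabilities under the respective laws therefore sum to at most $5/4$. One of them is at most $5/8$, which proves part 2. ∎
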